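\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\HT#1#2{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf On Interchangeability of Infinitary Formulas\\
under the Stable Model Semantics:\\ Three Transformations Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly equivalent transformations, explicit definitions, and a form of
completion for nonrecursive definitions are complete for comparing
infinitary formulas. This holds also for formulas that have auxiliary atoms
and are used in an arbitrary context over a given set of atoms: if a single
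one-to-one correspondence between their stable models, preserving visible
atoms, works for all these contexts, then 28 steps lead from one formula to
the other. We characterize the least total size of the intermediate formulas,
up to a polynomial when it is finite and exactly when it is infinite. For
programs without hidden atoms it is polynomial in the finite normal case and
countable in the countable disjunctive case. It can be uncountable when
bodies contain infinite conjunctions. Finally, for proving that finite
formulas have the same stable models, exactly one weaker intermediate logic
can take the place of the logic of here-and-there.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is proving that two logic programs behave in the
same way. We study this problem for stable models of infinitary propositional
formulas \citep{tru12}, which cover finite ground programs, programs with
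function symbols, and the aggregates of {\sc gringo} \citep{geb15}.

\citet{har15} set out to find methods for proving that two infinitary
formulas have the same stable models, and they proposed two systems of
natural deduction. The stronger of the two was later shown to be complete for
strong equivalence \citep{har17}. But many useful equivalences are not
strong. The rule
\begin{equation}\label{eq:loop}
p(X)\ar 1\{p(Y)\}
\end{equation}
has the same stable models as the empty program. The rule
$q\ar\{p(X)\}0$ can be replaced by
\begin{equation}\label{eq:aux}
r\ar p(X),\qquad q\ar\mathit{not}\ r
\end{equation}
in any program that does not mention~$r$. Neither fact is within the reach of
a deductive system for strong equivalence.

In such cases it is customary to supplement deduction with the lemma on
explicit definitions and the completion lemma
\citep[Propositions~8 and~9]{fer11}; see \citet{har16a} for infinitary
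definitions and \citet{lie19} for applications to program rewriting. To our
knowledge, the literature does not say how far this method goes.

We show that nothing more is ever needed. Our main theorem covers ordinary
equivalence, strong equivalence, and the intermediate notions in which some
atoms are hidden and only some are accessible to the context. It places no
restriction on recursion, on aggregates, or on the cardinality of stable
models. Only nonrecursive definitions have to be completed, and the number of
steps is bounded by a constant.

The theorem also tells us how large the intermediate formulas must be. Their
least total size is, up to a polynomial, the size of the smallest circuits
that match the models of the two formulas and convert evidence of instability
from one to the other. (We count the formulas, with shared subformulas counted
once. We do not count the derivations that justify strongly equivalent
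steps.) For programs without hidden atoms this has several consequences.
Polynomial size suffices for finite normal programs. First-order sentences
suffice for disjunctive programs with variables and arithmetic, even if their
stable models are infinite. With recursion through infinite conjunctions, on
the other hand, uncountable size can be unavoidable.

Model-theoretic characterizations of the intermediate notions are known for
finite programs \citep{eit07,bom20}, and our Proposition~\ref{prop:match}
adapts them. Ordinary equivalence of finite programs can also be approached
by unfolding \citep{bra97} or by loop formulas \citep{lin04}. Those methods
treat recursion by special rules, and their output can be exponentially large
\citep{lif06}. In form, the main theorem resembles Tietze's theorem on
presentations of a group. Its part on size is an analogue of strategy
extraction for quantified Boolean formulas \citep{bey20}.

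After a review in Section~\ref{sec:sm}, we define the transformations
(Section~\ref{sec:chains}) and their semantic counterpart
(Section~\ref{sec:match}). Section~\ref{sec:main} contains the main theorem,
and Section~\ref{sec:programs} its applications to programs. In
Section~\ref{sec:weaker} we find all intermediate logics for which the method
remains complete for ordinary equivalence of finite formulas.

\section{Infinitary Formulas and Their Stable Models}\label{sec:sm}

We use the syntax of \citet{har15}. A {\sl signature} is a set of atoms.
Atoms are formulas of level~0. Level $i+1$ consists of the formulas of
level~$i$, the implications between them, and the expressions
$\mathcal H^\land$ and $\mathcal H^\lor$ for arbitrary sets $\mathcal H$ of
formulas of level~$i$. Every formula has a finite level, and a family of
formulas is {\sl bounded} if it lies within one level. We write $\top$, $\bot$
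and $\neg F$ for $\emptyset^\land$, $\emptyset^\lor$ and $F\rar\bot$, and we
do not distinguish a one-term conjunction from its term. Each formula~$F$ is
considered together with a signature $\sigma_F$ containing its atoms.

An {\sl interpretation} is a subset of the signature, and a {\sl model} of~$F$
is an interpretation that satisfies~$F$ classically. For $J\subseteq I$, the
relation $\HT JI\models F$ is defined by recursion. An atom is satisfied if it
belongs to~$J$, the clauses for conjunction and disjunction are the usual
ones, and
$$\HT JI\models F\rar G\quad\hbox{iff}\quad I\models F\rar G,\hbox{ and }
\HT JI\not\models F\hbox{ or }\HT JI\models G.$$
The pairs satisfying~$F$ are its {\sl HT-models}. If $\HT JI\models F$ then
$I\models F$, and the converse holds when $J=I$. Also, $\HT JI\models\neg F$
iff $I\not\models F$.

A {\sl witness against~$I$} (for~$F$) is a proper subset~$J$ of~$I$ such that
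$\HT JI\models F$. A model is {\sl stable} if there is no witness against it.
These definitions extend to sets of formulas in the obvious way, and they
agree with the definition in terms of reducts \citep{har17}.

The {\sl basic system} of \citet{har15} is intuitionistic natural deduction
with infinitary conjunctions and disjunctions. Their {\sl extended system}
adds Hosoi's axiom $F\lor(F\rar G)\lor\neg G$, the infinitary De Morgan law
$\neg\bigwedge_iF_i\rar\bigvee_i\neg F_i$, and two infinitary distributivity
laws. We use the following result of \citet{har17}: {\sl two formulas are
equivalent in the extended system iff they have the same HT-models.}

\section{Chains of Transformations}\label{sec:chains}

Fix sets of atoms $O\subseteq V$. The atoms in~$V$ are {\sl visible}, and all
others are {\sl hidden}. The atoms in~$O$ are {\sl open} to the context. The
signatures of the formulas that we compare or transform are assumed to
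include~$V$.

Formulas $F$ and $G$ are {\sl interchangeable} if there is a bijection~$\beta$
between a set of interpretations of~$\sigma_F$ and a set of interpretations
of~$\sigma_G$ such that
\begin{itemize}
\item $\beta(I)\cap V=I\cap V$ for all $I$ in its domain, and
\item for every set $\mathcal H$ of formulas over~$O$, $\beta$ maps the stable
models of $\mathcal H\cup\{F\}$ onto the stable models of
$\mathcal H\cup\{G\}$.
\end{itemize}
If there are no hidden atoms then $\beta$ is the identity. In that case
interchangeability means having the same stable models when $O=\emptyset$,
strong equivalence when $O=V$, and relativized strong equivalence
\citep{eit07} in general. With hidden atoms, the case $O=\emptyset$ is visible
equivalence \citep{jan06}. The case $O=V$ corresponds to visible strong
equivalence \citep{bom20}; see Remark~\ref{rem:finite}.

A {\sl step} is one of the following replacements, performed in either
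direction. The families of formulas in them are bounded.
\begin{itemize}
\item[(E)] {\sl Equivalence.} Replace a formula by a formula with the same
signature that is equivalent to it in the extended system.
\item[(D)] {\sl Definition.} Replace $F$ by
$F\land\bigwedge_{q\in Q}(G_q\lrar q)$ and add~$Q$ to the signature. Here $Q$
is disjoint from~$\sigma_F$, and the $G_q$ are formulas over~$\sigma_F$.
\item[(C)] {\sl Completion.} Keeping the signature, replace
$$F\land\bigwedge_{q\in Q}(G_q\lrar q)\qquad\hbox{by}\qquad
  F\land\bigwedge_{q\in Q}(H_q\rar q).$$
Here each $H_q$ is classically equivalent to~$G_q$. The atoms in~$Q$ are not
open, occur in none of the formulas $G_q$,~$H_q$, and occur in~$F$ only in the
scope of negation.
\end{itemize}
When $H_q$ is $G_q$, (C) is the infinitary form of a special case of
Ferraris's completion lemma. A {\sl chain} is a finite sequence of formulas in
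which each is obtained from the previous one by a step. Note that (D) followed
by (C) adds rules $H_q\rar q$ defining new atoms in terms of old ones.

\begin{example}
Let $C$ be the Herbrand universe, let $P$ be $\bigvee_{a\in C}p(a)$, and let
all atoms other than~$r$ be open. The rule $q\ar\{p(X)\}0$ is equivalent in
the extended system to $\neg P\rar q$ \citep[Example~7]{har15}. Steps (D), (E)
and (C) turn this formula successively into
$$(\neg P\rar q)\land(P\lrar r),\quad (\neg r\rar q)\land(P\lrar r),\quad
(\neg r\rar q)\land(P\rar r).$$
One more step (E) gives program~(\ref{eq:aux}).
\end{example}

\begin{example}
Let $O=\emptyset$ and choose $c\in C$. Rule~(\ref{eq:loop}) is represented by
$\bigwedge_a(P\rar p(a))$, which is equivalent to
$\top\land\bigwedge_{a\neq c}(p(c)\lrar p(a))$. By (C) we obtain
$$\top\land\bigwedge_{a\neq c}(\neg\neg p(c)\rar p(a)).$$
Now $p(c)$ occurs only in the scope of negation. So we can add $\bot\rar p(c)$
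by (E) and turn it into $\bot\lrar p(c)$ by (C). The result is equivalent to
$\top\land(\bot\lrar p(c))$, from which (C) and (E) lead to~$\top$. Thus
recursion through an aggregate has been removed by completing nonrecursive
definitions.
\end{example}

\section{Matchings and Their Descriptions}\label{sec:match}

A {\sl matching} between $F$ and $G$ consists of the following data:
\begin{itemize}
\item a set $A$ of models of~$F$, a set $B$ of models of~$G$, and a bijection
$\beta\colon A\to B$ such that $\beta(I)\cap V=I\cap V$;
\item a function $f$ that assigns to each $I\in A$ and each witness~$J$
against~$I$ a witness $f(J,I)$ against $\beta(I)$ with
$f(J,I)\cap O=J\cap O$, and a similar function~$g$ in the opposite direction;
\item a function $u$ that assigns to each model $I\notin A$ of~$F$ a witness
$u(I)$ against~$I$ with $u(I)\cap O=I\cap O$, and a similar function~$v$ for
the models of~$G$ outside~$B$.
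\end{itemize}
A matching is {\sl full} if $A$ and $B$ contain all models of $F$ and $G$. A
full matching is an {\sl isomorphism} if, for each~$I\in A$, the functions
$f(\cdot,I)$ and $g(\cdot,\beta(I))$ are inverse to each other.

\begin{proposition}\label{prop:match}
Two formulas are interchangeable iff there is a matching between them.
\end{proposition}

\begin{proof}
Take a matching and a set $\mathcal H$ of formulas over~$O$. Whether $\HT JI$
satisfies~$\mathcal H$ depends only on $J\cap O$ and $I\cap O$. Hence a model
$I\notin A$ of $\mathcal H\cup\{F\}$ is not stable, since $u(I)$ is a witness
against it, and similarly for~$G$. An element $I$ of~$A$ satisfies
$\mathcal H$ iff $\beta(I)$ does, and $f$, $g$ convert witnesses for
$\mathcal H\cup\{F\}$ into witnesses for $\mathcal H\cup\{G\}$ and back. So
$F$ and $G$ are interchangeable.

Conversely, let $\beta$ be as in the definition of interchangeability. Let $A$
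be the set of models~$I$ of~$F$ with no witness~$J$ such that
$J\cap O=I\cap O$, and define $B$ likewise. Then $u$ and $v$ exist. Since
$I\in A$ iff $I$ is a stable model of $(I\cap O)\cup\{F\}$, $\beta$ maps $A$
onto~$B$. Let $J$ be a witness against $I\in A$, let $Y=J\cap O$, and take
$$\mathcal H=Y\cup\{p\rar q:\ p,q\in(I\cap O)\setminus Y\}.$$
Then $I$ is a model of $\mathcal H\cup\{F\}$ that is not stable. So $\beta(I)$
is a model of $\mathcal H\cup\{G\}$ that is not stable. By the choice
of~$\mathcal H$, a witness against it meets~$O$ in~$Y$ or in $I\cap O$, and
the latter is impossible because $\beta(I)\in B$. Take that witness as
$f(J,I)$. The function~$g$ is obtained in the same way.
\end{proof}

To measure the complexity of a matching we use formulas as circuits. A
{\sl description} of a set of interpretations is a formula whose models form
that set. A set of pairs $(J,I)$ is described in the same way, using two
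copies of the signature: $p^h$ stands for $p\in J$, and $p^t$ for $p\in I$. A
function whose values are subsets of a signature~$\tau$ is described by a
bounded family indexed by~$\tau$. Its $p$-th member tells us, for every
argument in the domain, whether~$p$ belongs to the value. All sets and
functions of this kind have descriptions, for instance in disjunctive normal
form.

The {\sl size} of a formula, or of a collection of formulas, is 2 plus the
number of atoms in the signatures involved plus the number of distinct
subformulas. This is a cardinal number. Finite sizes are polynomially related
to the sizes of Boolean circuits. The size of a chain is the sum of the sizes
of its members. The {\sl cost} of a matching is the least size of a collection
containing $F$, $G$ and descriptions of $A$, $B$, $\beta$, $\beta^{-1}$, $f$,
$g$, $u$,~$v$.

\begin{proposition}\label{prop:def}
{\rm(a)} The set of HT-models of any formula has a description of linear size.

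{\rm(b)} For any descriptions $P$ of a set of interpretations and $R$ of a set
of pairs there is a formula $[P,R]$ of linear size that is classically
equivalent to~$P$ and such that, whenever $J\subsetneq I$,
$$\HT JI\models[P,R]\quad\hbox{iff}\quad I\models P\hbox{ and $(J,I)$
satisfies }R.$$
Both constructions turn bounded families into bounded families.
\end{proposition}

\begin{proof}
(a) As in \citet{pea01}, let $p^*$ be $p^h$, let $*$ commute with conjunctions
and disjunctions, and let $(F\rar G)^*$ be $(F^*\rar G^*)\land(F^t\rar G^t)$,
where $F^t$ is $F$ with each $p$ replaced by~$p^t$. Take
$F^*\land\bigwedge_p(p^h\rar p^t)$.

(b) We use a variant of the translation of \citet{fri78}. Let $T$ be
$\bigwedge_p(p\lor\neg p)$, so that $\HT JI\models T$ iff $J=I$. Obtain
$R^\circ$ from $R$ by adding the term~$T$ to every disjunction, including the
empty one, and replacing $p^h$ by $p\lor T$ and $p^t$ by $\neg\neg p\lor T$.
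By induction on~$R$, the formula $R^\circ$ is satisfied by every
interpretation. The classical condition in the clause for implication is
therefore always met. A second induction shows that, for $J\subsetneq I$,
$\HT JI\models R^\circ$ iff $(J,I)$ satisfies~$R$. Take
$\neg\neg P\land R^\circ$.
\end{proof}

\begin{remark}\label{rem:finite}
For finite signatures, nothing changes if $\beta$ in the definition of
interchangeability is allowed to depend on~$\mathcal H$. Take $A$ and $B$ as in
the second half of the proof of Proposition~\ref{prop:match}, and call the set
of intersections of~$O$ with the witnesses against~$I$ the {\sl type} of~$I$.
Fix $X\subseteq V$ and a set $\mathcal Y$ of proper subsets of $X\cap O$. In a
suitable context $[\top,R]$, the stable models with visible part~$X$ are the
elements of~$A$ with that visible part whose type is disjoint
from~$\mathcal Y$. By inclusion and exclusion, $A$ and $B$ have equally many
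elements with each visible part and type. This gives a matching.
\end{remark}

\section{Relation of Chains to Stable Models}\label{sec:main}

\begin{maintheorem}
There is a constant $c$ such that, for any sets $O\subseteq V$ and any
formulas $F$ and~$G$,
\begin{itemize}
\item[{\rm(a)}] $F$ and $G$ are interchangeable iff they are connected by a
chain;
\item[{\rm(b)}] if they have a matching of cost~$s$ then they are connected by
a chain of 28 steps and of size at most~$s^c$;
\item[{\rm(c)}] if they are connected by a chain of size~$s$ then they have a
matching of cost at most~$s^c$.
\end{itemize}
\end{maintheorem}

For infinite $s$ we have $s^c=s$, so that the least size of a chain equals the
least cost of a matching whenever one of them is infinite. Interchangeable
formulas with finite signatures are connected by a chain of finite formulas.

We prove (b) for isomorphisms, then for full matchings, and then in general.
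In the next three lemmas, an object is {\sl explicit} if it is built from the
given formulas and from a description of the given matching by a fixed number
of the following operations: substitution, connectives, conjunction or
disjunction over a set of atoms, and the constructions of
Proposition~\ref{prop:def}. Its size is then polynomial in the size of the
data.

The first lemma is in the spirit of the results of \citet{pea04} on synonymous
theories.

\begin{lemma}\label{lem:iso}
If there is an isomorphism between $K$ and $L$ then they are connected by an
explicit chain of 8 steps.
\end{lemma}

\begin{proof}
Define a bijection $\phi$ from the HT-models of~$K$ to those of~$L$ by
$\phi\HT II=\HT{\beta(I)}{\beta(I)}$ and, for $J\neq I$,
$\phi\HT JI=\HT{f(J,I)}{\beta(I)}$. It preserves the open atoms in both
components. For $p\in\sigma_L$, let $\phi_p$ be $[P,R]$, where $P$ expresses
$p\in\beta(I)$ and $R$ expresses $p\in f(J,I)$. Then an HT-model~$x$ of~$K$
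satisfies~$\phi_p$ iff $\phi(x)$ satisfies~$p$. Define formulas~$\psi_p$
($p\in\sigma_K$) from $\phi^{-1}$ in the same way. For $p\in V$ we can take
$P$ to be~$p$, so that $\psi_p$ is classically equivalent to~$p$.

Let a hat indicate that each $p\in\sigma_L\setminus O$ is renamed to a new
atom~$\hat p$. The chain starts with $K$ and continues as follows:
$$\begin{array}{ll}
\hbox{(D)}& K\land\bigwedge_{p\in\sigma_L\setminus O}(\phi_p\lrar\hat p)\\[3pt]
\hbox{(E)}& \hat L\land\bigwedge_{p\in V\setminus O}(\hat\psi_p\lrar p)
  \land\bigwedge_{p\in\sigma_K\setminus V}(\hat\psi_p\lrar p)\\[3pt]
\hbox{(D)}& \hat L\land\bigwedge_{p\in V\setminus O}(\hat\psi_p\lrar p)\\[3pt]
\hbox{(C)}& \hat L\land\bigwedge_{p\in V\setminus O}(\hat p\rar p)\\[3pt]
\hbox{(C)}& \hat L\land\bigwedge_{p\in V\setminus O}(\hat p\lrar p)\\[3pt]
\hbox{(D)}& \hat L\land\bigwedge_{p\in V\setminus O}(\hat p\lrar p)
  \land\bigwedge_{p\in\sigma_L\setminus V}(\hat p\lrar p)\\[3pt]
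\hbox{(E)}& L\land\bigwedge_{p\in\sigma_L\setminus O}(p\lrar\hat p)\\[3pt]
\hbox{(D)}& L.
\end{array}$$
To check the first step (E), view a pair $\HT JI$ over the joint signature as
a pair $x$ over~$\sigma_K$ together with a pair $y$ over~$\sigma_L$ that
agrees with~$x$ on~$O$. The first line says that $x\models K$ and
$y=\phi(x)$. The second says that $y\models L$ and $x=\phi^{-1}(y)$. These
conditions are equivalent. The other steps are immediate.
\end{proof}

The functions $f$ and $g$ of a full matching need not be injective or
surjective. The central point of the proof is that three layers of definitions
make up for this.

\begin{lemma}\label{lem:full}
If there is a full matching between $K$ and $L$ then they are connected by an
explicit chain of 20 steps.
\end{lemma}

\begin{proof}
Let $N$ be a set of new atoms $a_p$ ($p\in\sigma_L$), $b$, and $c_p$
($p\in\sigma_K$). Let $T$ be $\bigwedge_{p\in\sigma_K}(p\lor\neg p)$, and let
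$K^+$ be
$$K\land\bigwedge_{p\in\sigma_L}(T\rar a_p)\land(W\rar b)\land
\bigwedge_{p\in\sigma_K}(b\rar c_p).$$
Here $W$ is the formula $[\top,\neg R]$ over $\sigma_K$ and the atoms~$a_p$,
where $R$ expresses the following property of a pair $(J',I')$. Writing
$$I=I'\cap\sigma_K,\qquad X=J'\cap\sigma_K,\qquad Y=\{p:a_p\in J'\},$$
the property is
\begin{equation}\label{eq:R}
\hbox{$Y$ is a witness against $\beta(I)$ for $L$, and $X=g(Y,\beta(I))$.}
\end{equation}
Each of the three layers of rules is added by (D) and (C), so that 6 steps
lead from $K$ to~$K^+$.

The formulas $T$ and $W$ hold in all interpretations. Hence the models
of~$K^+$ are the sets $I\cup N$ for models~$I$ of~$K$. Suppose that
$\HT{J'}{I\cup N}\models K^+$, let $X$ and $Y$ be as above, and let
$Z=\{p:c_p\in J'\}$. If $X=I$ then the three layers force, one after another,
all atoms of~$N$ into~$J'$. So $J'$ is a witness only if $X$ is a witness
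against~$I$. In that case the first layer imposes no condition, and there are
two possibilities.
\begin{itemize}
\item $b\in J'$. Then $Z=\sigma_K$, while $X$ is any witness against~$I$ and
$Y$ is any subset of~$\sigma_L$. Label $J'$ by $(1,X,Y)$.
\item $b\notin J'$. Then (\ref{eq:R}) holds, so that $X$ is determined by~$Y$.
Here $Y$ is any witness against $\beta(I)$ and $Z$ is any subset
of~$\sigma_K$. Label $J'$ by $(2,Z,Y)$.
\end{itemize}
Let $\mathcal X$ be the set of witnesses against~$I$ for~$K$, and
$\mathcal Y$ the set of witnesses against $\beta(I)$ for~$L$. The labeling is
a bijection from the witnesses against $I\cup N$ onto
\begin{equation}\label{eq:sum}
\bigl(\{1\}\times\mathcal X\times2^{\sigma_L}\bigr)\ \cup\
\bigl(\{2\}\times2^{\sigma_K}\times\mathcal Y\bigr).
\end{equation}

Construct $L^+$ in the same way, interchanging $K$ with~$L$, $\beta$
with~$\beta^{-1}$, and $g$ with~$f$. The witnesses against the model of~$L^+$
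that extends $\beta(I)$ are labeled by the same set~(\ref{eq:sum}). This time
those that contain~$b$ give its second half, and the others give its first
half.

The witness labeled $(1,X,Y)$ meets~$O$ in $X\cap O$ in the case of~$K^+$, and
in $f(X,I)\cap O$ in the case of~$L^+$. These sets are equal. For the label
$(2,Z,Y)$ the two sets are $g(Y,\beta(I))\cap O$ and $Y\cap O$, and they are
equal as well. So pairing witnesses with equal labels is an explicit
isomorphism between $K^+$ and~$L^+$. Lemma~\ref{lem:iso} gives a chain of
$6+8+6$ steps.
\end{proof}

\begin{lemma}\label{lem:general}
If there is a matching between $F$ and $G$ then they are connected by an
explicit chain of 28 steps.
\end{lemma}

\begin{proof}
We give each formula unstable copies of the unmatched models of the other.
Take a new atom~$z$ and let $\tau=\sigma_F\cup\sigma_G\cup\{z\}$. Using the
letter~$B$ also for a description of~$B$, let $F'$ be
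$$\Bigl(F\land\bigwedge_{q\in\tau\setminus\sigma_F}\neg q\Bigr)\ \lor\
\Bigl(G\land\neg B\land\neg\neg z\land
\bigwedge_{q\in\sigma_F\setminus\sigma_G}\neg q\Bigr).$$
Since $z$ occurs here only in the scope of negation, steps (D), (E), (C), (E)
turn $F$ successively into
\begin{equation}\label{eq:four}
F\land\bigwedge_{q\in\tau\setminus\sigma_F}(\bot\lrar q),\qquad
F'\land(\bot\lrar z),\qquad F'\land(\bot\rar z),\qquad F'.
\end{equation}
The models of $F'$ are the models of~$F$, with the same witnesses as before,
and the sets $I\cup\{z\}$ for models $I\notin B$ of~$G$. The witnesses against
$I\cup\{z\}$ are its proper subsets~$J$ such that
$\HT{J\setminus\{z\}}I\models G$.

Define $G'$ symmetrically, and map the models of $F'$ and the witnesses~$J$
against them to those of~$G'$ as follows.
\begin{itemize}
\item A model $I\in A$ goes to $\beta(I)$, and $J$ goes to $f(J,I)$.
\item A model $I\notin A$ of $F$ goes to $I\cup\{z\}$, and $J$ goes to itself.
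\item A model $I\cup\{z\}$ goes to~$I$. Here $J$ goes to $J\setminus\{z\}$ if
$J\neq I$, and to $v(I)$ if $J=I$.
\end{itemize}
On models this is a bijection that preserves visible atoms, and its inverse is
given by the symmetric definition. On witnesses it preserves open atoms.
Together with the symmetric map it is an explicit full matching between $F'$
and~$G'$. Lemma~\ref{lem:full} gives a chain of $4+20+4$ steps.
\end{proof}

\begin{lemma}\label{lem:step}
Formulas that differ by one step have a matching whose cost is polynomial in
their sizes.
\end{lemma}

\begin{proof}
For (E), take identity functions. For (D), take all models and let
$$\beta(I)=I\cup\{q:I\models G_q\},\qquad
f(J,I)=J\cup\{q:\HT JI\models G_q\}.$$
The inverse functions delete~$Q$.

For (C), let $K$ be the formula with equivalences and $L$ the formula with
implications. Every model of~$K$ is a model of~$L$. Take the set of models
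of~$K$ as both $A$ and~$B$, and the identity as~$\beta$. Whether $\HT JI$
satisfies $F$, $G_q$ or~$H_q$ does not depend on $J\cap Q$.

Let $J$ be a witness against $I\in A$ for $K$ or for~$L$. Then
\begin{equation}\label{eq:proper}
J\setminus Q\neq I\setminus Q.
\end{equation}
Indeed, otherwise $\HT JI$ would satisfy $G_q$ and $H_q$ for each
$q\in I\cap Q$, and $J$ would equal~$I$. Consequently we can take
$$f(J,I)=(J\setminus Q)\cup\{q:\HT JI\models H_q\},\qquad
g(J,I)=(J\setminus Q)\cup\{q:\HT JI\models G_q\}.$$
A model $I$ of~$L$ that is not a model of~$K$ contains some $q\in Q$ with
$I\not\models H_q$. Let $v(I)$ be the result of deleting all such atoms. None
of these functions affects open atoms, because $Q\cap O=\emptyset$.
\end{proof}

\begin{proof}[Proof of Main Theorem]
Part (b) is Lemma~\ref{lem:general}. Part (a) follows from (b), (c) and
Proposition~\ref{prop:match}.

To prove (c), let $F_0,\dots,F_k$ be a chain of size~$s$. Mark by the
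subscript~$i$ the matching between $F_{i-1}$ and $F_i$ given by
Lemma~\ref{lem:step}. For a model $I_0$ of~$F_0$, define
$I_i=\beta_i(I_{i-1})$ as long as $I_{i-1}\in A_i$. Let $A$ be the set of
models for which $I_k$ is defined, let $\beta(I_0)=I_k$, and obtain $f$ by
applying $f_1,\dots,f_k$ in turn. If the process stops because
$I_{i-1}\notin A_i$, obtain $u(I_0)$ by applying $g_{i-1},\dots,g_1$ to
$u_i(I_{i-1})$. This witness meets~$O$ in $I_{i-1}\cap O$, which is
$I_0\cap O$. Define $B$, $g$ and~$v$ by going through the chain backwards.

The result is a matching. Substituting one description into another adds
their sizes, and the definitions of $u$ and $v$ have $k\leq s$ cases. So its
cost is polynomial in~$s$.
\end{proof}

\section{Chains between Programs}\label{sec:programs}

In this section, the formulas being compared have the signature~$V$. A
{\sl program} is a conjunction of rules
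$$\mathit{Pos}^\land\land N\rar\mathit{Head}^\lor,$$
where $\mathit{Pos}$ and $\mathit{Head}$ are finite sets of atoms and $N$ is a
conjunction of arbitrary negated formulas. It is {\sl normal} if no head has
more than one element. Choice rules, and the rules with aggregates in
Examples~5--7 of \citet{har15}, are equivalent in the extended system to
programs. The intermediate formulas of a chain are not required to be programs.

A formula is {\sl first-order} if, up to the grouping of conjunctive terms, it
is obtained by grounding over~$\mathbb N$ a sentence of first-order arithmetic
with additional predicate symbols. Grounding turns quantifiers into
conjunctions and disjunctions, and evaluates terms and comparisons.

\begin{theorem}\label{th:programs}
Let $F$ and $G$ be interchangeable programs without hidden atoms.
\begin{itemize}
\item[{\rm(a)}] If they are normal and of finite size then they are connected
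by a chain of polynomial size.
\item[{\rm(b)}] If they are of countable size then they are connected by a
chain of countable size.
\item[{\rm(c)}] Suppose that they are obtained by grounding finitely many
rules with variables over~$\mathbb N$, with first-order conditions~$N$, and
that $O$ consists of all atoms formed from some of the predicate symbols. Then
they are connected by a chain of first-order formulas.
\end{itemize}
\end{theorem}

\begin{proof}
A {\sl selector} for $F$ is a function $m_F(Y,I)$ that returns a witness~$J$
against~$I$ with $J\cap O=Y$ whenever there is one. Selectors for $F$ and $G$
determine a matching, as in the second half of the proof of
Proposition~\ref{prop:match}. Namely, $\beta$ is the identity,
$u(I)=m_F(I\cap O,I)$, and $f(J,I)=m_G(J\cap O,I)$. A model~$I$ belongs to~$A$
iff $m_F(I\cap O,I)$ is not a witness against~$I$ containing $I\cap O$. The
other components are symmetric. So it suffices to describe selectors.

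If $I$ is a model of~$F$ and $J\subseteq I$ then $\HT JI\models F$ iff, for
every rule,
\begin{equation}\label{eq:rule}
I\not\models N\quad\hbox{or}\quad\mathit{Pos}\not\subseteq J\quad\hbox{or}
\quad\mathit{Head}\cap J\neq\emptyset.
\end{equation}

(a) For a model $I$ and $Y\subseteq I$ there is a least set $J$ between $Y$
and~$I$ satisfying conditions~(\ref{eq:rule}). If some witness meets $O$
in~$Y$ then this least set is such a witness. It is computable in polynomial
time, and so it has a description of polynomial size.

(b) We may assume that $V=\{p_0,p_1,\dots\}$ is infinite, and identify its
subsets with binary sequences. For a model~$I$, let $C_n$ be the set of all
$J\subseteq I$ that satisfy~(\ref{eq:rule}) for every rule and are such that
$J\cap O=Y$ and $p_n\in I\setminus J$. This set is defined by countably many
conditions, each of which involves finitely many bits of~$J$. By compactness,
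$C_n$ has an element beginning with a string~$t$ iff, for every~$k$, some
assignment to the bits involved in the first $k$ conditions agrees with~$t$
and satisfies these conditions. This property $E_{n,t}$ of $(Y,I)$ is a
countable conjunction of finite Boolean combinations of atoms and of the
formulas~$N$. Writing the combinations in disjunctive normal form gives a
bounded family of descriptions.

Select the lexicographically least element of the first nonempty~$C_n$. The
condition that it contains~$p_k$ is a countable disjunction of finite
conjunctions of properties $E_{n,t}$ and their negations. Thus the selector
has a countable description.

(c) In this case the ground rules can be enumerated effectively, and the
condition $I\models N$ is arithmetical in~$I$, uniformly in the ground rule.
So the selector from (b) is arithmetical in $Y$ and~$I$. Hence all components
of the matching are defined by formulas of first-order arithmetic with
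predicate symbols for their arguments.

The constructions in Lemmas~\ref{lem:iso}--\ref{lem:general} can now be
performed before grounding. Their new atoms are either single atoms or copies
of the atoms formed from some predicate symbols. Their conjunctions and
disjunctions over atoms are expressed by quantifiers. The translations $*$ and
$\circ$ are extended to commute with quantifiers; a comparison~$\alpha$ is
left unchanged by~$*$ and is turned into $\alpha\lor T$ by~$\circ$.
\end{proof}

Part (c) replaces a claim about possibly infinite stable models by a fixed
number of equivalences between first-order sentences, understood over the
standard natural numbers. Finite proofs of such equivalences were studied by
\citet{har16b}.

Part (c) of the main theorem shows where these bounds end.

\begin{theorem}\label{th:limits}
Let $O=\emptyset$.
\begin{itemize}
\item[{\rm(a)}] There is a formula of countable size that has no stable models
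and is not connected with~$\bot$ by any chain of countable size. It is a
normal program, except that some sets $\mathit{Pos}$ are infinite.
\item[{\rm(b)}] The following are equivalent: {\rm(i)} any two formulas of
finite size with the same stable models are connected by a chain of polynomial
size; {\rm(ii)} for every Boolean circuit $C$ with
$\forall x\exists y\,C(x,y)$, such a $y$ can be computed from~$x$ by a circuit
of size polynomial in that of~$C$.
\end{itemize}
\end{theorem}

In particular, (i) is false unless integers can be factored by circuits of
polynomial size.

\begin{proof}
(a) There are two disjoint coanalytic subsets of $2^{\mathbb N}$ that cannot
be separated by a Borel set \citep[Section~35]{kec95}. Their complements
$S_0$, $S_1$ are analytic and cover~$2^{\mathbb N}$, and no Borel
function~$i$ satisfies $x\in S_{i(x)}$ for all~$x$. Choose trees $T_i(x)$ of
finite sequences of natural numbers so that $x\in S_i$ iff $T_i(x)$ has an
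infinite branch, and so that $t\in T_i(x)$ is expressed by a finite formula
$D_{i,t}$ in the bits $x_0,x_1,\dots$ of~$x$. Let $F$ be the conjunction of
the rules
$$\neg\neg x_n\rar x_n,\qquad \neg p_{i,t}\rar\bot,\qquad
\neg D_{i,t}\rar p_{i,t},\qquad
\Bigl(\bigwedge_{k\in\mathbb N}p_{i,tk}\Bigr)\rar p_{i,t}$$
for all $n$, $i$ and~$t$.

There is one model $I_x$ for each~$x$, and it contains all atoms~$p_{i,t}$. A
witness against it is obtained by removing a nonempty set~$U$ of these atoms
such that, whenever $p_{i,t}\in U$, we have $t\in T_i(x)$ and $p_{i,tk}\in U$
for some~$k$. An infinite branch provides such a set, so $F$ has no stable
models. Conversely, $p_{i,t}\in U$ implies $x\in S_i$.

A countable chain from $F$ to $\bot$ would give a matching of countable cost
with $A=B=\emptyset$. Then $x\mapsto u(I_x)$ would be a Borel function. Let
$i(x)=0$ if $u(I_x)$ omits some $p_{0,t}$, and $i(x)=1$ otherwise. This
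function is Borel and $x\in S_{i(x)}$, which is impossible.

(b) Assume (ii), and let $F$ and $G$ have the same stable models. Take the set
of their common models as $A$ and~$B$, and the identity as~$\beta$. Admissible
values of $f$, $g$, $u$,~$v$ exist, and circuits of polynomial size can
recognize them, as well as the arguments at which a value is required. By (ii)
there is a matching of polynomial cost.

Assume (i), and consider a circuit~$C$ as in~(ii). Let the signature consist
of the bits of $x$ and~$y$ and an atom~$z$. Let $F$ be $[P,R]$, where $P$ says
that $z$ and all bits of~$y$ are true, and $R$ says that $J$ agrees with~$I$
on~$x$, omits~$z$, and satisfies~$C$. Then $F$ has no stable models. A chain of
polynomial size from $F$ to $\bot$ gives a circuit of polynomial size for~$u$,
and this circuit computes~$y$.
\end{proof}

\begin{remark}
The need for uncountable objects is not peculiar to our choice of steps.
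Whether a formula of the form used in~(a) has no stable models is the question
whether two given analytic sets cover~$2^{\mathbb N}$. This condition on the
trees is $\mathbf\Pi^1_2$-complete. But the existence of a countable proof is
a $\mathbf\Sigma^1_2$ condition in any calculus where the correctness of such
proofs is coanalytic.
\end{remark}

\section{Weaker Deductive Systems}\label{sec:weaker}

Can the extended system in step (E) be replaced by a weaker one? For strong
equivalence of programs, a similar question was answered by \citet{jon03}.
Here we take $O=\emptyset$. For an intermediate logic~$\Lambda$, a
{\sl $\Lambda$-chain} is a chain of finite size whose steps (E) are justified
in~$\Lambda$. The logic of here-and-there is the logic of the linear Kripke
frame with two worlds, and it contains every intermediate logic other than
classical. The four-valued G\"odel logic $G_4$ is the logic of the linear frame
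with three worlds.

\begin{theorem}\label{th:logics}
Let $\Lambda$ be an intermediate logic other than classical. Then
$\Lambda$-chains connect all pairs of formulas with the same finite
signature~$V$ and the same stable models iff $\Lambda$ is the logic of
here-and-there or~$G_4$.

Moreover, if Hosoi's axiom is dropped from the extended system then no chain,
of any size, connects $p\lor q$ with $(p\lor q)\land\neg(p\land q)$.
\end{theorem}

The {\sl fork} is the frame consisting of a root and two incomparable worlds
above it. The {\sl diamond} is the fork with a top world added.

\begin{lemma}\label{lem:frames}
Suppose that only equivalences valid in a fixed frame are allowed in~(E). If
the frame is the fork then no chain connects $\neg\neg p\rar p$ with
$p\lor\neg p$. If it is the diamond, or the linear frame with four worlds, then
no chain connects $p\lor q$ with $(p\lor q)\land\neg(p\land q)$.
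\end{lemma}

\begin{proof}
For each frame we give a property that holds for the first formula of the
pair, fails for the second, and is invariant under steps. It will be defined in
terms of Kripke models on that frame and HT-models. So it is invariant
under~(E), and also under~(D), which extends each Kripke model in a unique
way.

It remains to consider (C). Let $K$ and $L$ be as in Lemma~\ref{lem:step}.
Whether their common part~$F$ is forced in a finite Kripke model does not
depend on the values of~$Q$ at nonmaximal worlds. If the maximal worlds of a
Kripke model of~$F$ satisfy~$L$, we can therefore {\sl normalize} it to a
Kripke model of~$L$: at each nonmaximal world, make $q$ true iff $H_q$ is
forced. The same is true for $K$ and~$G_q$.

\medskip\noindent{\em Case 1: the fork.} The property is that some Kripke model
has two distinct stable models at its maximal worlds. It holds for
$\neg\neg p\rar p$ and fails for $p\lor\neg p$. Since $K$ and $L$ have the same
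stable models, normalization shows that it is invariant.

\medskip\noindent{\em Case 2: the diamond.} Call two witnesses against~$I$
adjacent if they are the middle worlds of a Kripke model with top~$I$. The
property is that, for some~$I$, this graph has at least two components. It
holds for $p\lor q$ with $I=\{p,q\}$, whereas $(p\lor q)\land\neg(p\land q)$
has no witnesses at all.

Group the witnesses~$X$ against~$I$ into classes according to $X\setminus Q$.
For~$K$, each class is a singleton. For~$L$, each class is connected. Indeed,
its elements have the same normalization~$X^-$, and the diamond with
root~$X^-$ and middle worlds $X^-$,~$X$ is a Kripke model of~$L$. By
normalization, two classes are joined by an edge iff some diamond model of~$F$
with top~$I$ has middle worlds that agree with them outside~$Q$.

If $I\models K$ then $K$ and $L$ have the same classes, by~(\ref{eq:proper}),
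and so the same number of components. If $I$ satisfies $L$ but not~$K$ then
the witness $v(I)$ agrees with $I$ outside~$Q$. Its class is joined to the
class of any other witness~$X$, by the diamond with root~$X$ and middle worlds
$X$,~$I$. So the graph is connected in this case.

\medskip\noindent{\em Case 3: the linear frame.} For an HT-model $\HT ZI$, let
$\mu(Z,I)$ be the number of sets $Y\subseteq Z$ such that $(Y,Y,Z,I)$ is a
Kripke model and $(X,Y,Z,I)$ is not a Kripke model for any $X\subsetneq Y$. The
property is that, for some model~$I$ that is not stable,
$\mu(Z,I)\neq\mu(I,I)$ for all witnesses~$Z$ against~$I$. It holds for
$p\lor q$ with $I=\{p,q\}$, where the two numbers are 1 and~2, and it fails for
the other formula.

If $Y$ is counted for $L$ then $Y\cap Q$ has its normalized value; otherwise
normalizing it would give a smaller~$X$. For $K$ this is true automatically.
Furthermore, if $Y\cap Q$ has its normalized value and $(X,Y,Z,I)$ is a Kripke
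model with $X\setminus Q=Y\setminus Q$ then $X=Y$. It follows by normalization
that, for both $K$ and~$L$, $\mu(Z,I)$ is the number of sets
$Y_0\subseteq Z\setminus Q$ such that $(Y_0,Y_0,Z,I)$ forces~$F$ and
$(X_0,Y_0,Z,I)$ does not force $F$ for any $X_0\subsetneq Y_0$. This number
depends only on $Z\setminus Q$ and~$I$. So a model of~$K$ has the required
property for~$K$ iff it has it for~$L$. No other model of~$L$ has it, because
$\mu(v(I),I)=\mu(I,I)$.
\end{proof}

\begin{lemma}\label{lem:g4}
Formulas with the same finite signature~$V$ and the same stable models are
connected by a $G_4$-chain.
\end{lemma}

\begin{proof}
The {\sl forest} of a formula has its models~$I$ as roots. The children of~$I$,
called {\sl middle nodes}, are the pairs $(Y,I)$ for witnesses~$Y$. The children
of $(Y,I)$ are the linear Kripke models $(X,Y,I)$ of the formula with
$X\subsetneq Y$. Formulas are equivalent in~$G_4$ iff they have the same forest.
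The forest of $\top$ is the universal model of~$G_4$ for the given finite
signature, and every subset of it closed under parents is the forest of a
formula \citep[Chapter~8]{cha97}.

Suppose that two forests are isomorphic, with the visible atoms of roots
preserved. Then the proof of Lemma~\ref{lem:iso} yields a $G_4$-chain. Take for
$\phi_p$ a formula forced at exactly those nodes of the first forest whose
images force~$p$, and similarly for~$\psi_p$. For $p\in V$, let $\psi_p$ agree
with~$p$ on the roots outside the second forest too, so that it is classically
equivalent to~$p$.

Next, consider adding a rule $H\rar q$ with a new atom~$q$. If $H$ fails only
at one child of a middle node then this child is duplicated. If $H$ fails only
at a middle node and at its $k$ children then that subtree is kept, with $q$
false at these nodes, and the root acquires a new middle node with $2k+1$
children. Up to isomorphism, nothing else changes. Call two trees
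{\sl similar} if both have middle nodes and they have equally many childless
middle nodes. Similar trees can be made isomorphic: use the second operation
to equalize the numbers of the other middle nodes, and the first to equalize
the numbers of their children.

Now let $I$ be a model of~$K$ that is not stable, and let $M$ be the
conjunction of the literals true in~$I$. The formula $K\land\neg M$ is connected
with
$$K'=(K\land\neg M\land\neg z)\lor(K\land\neg\neg M\land\neg\neg z)$$
by four steps as in~(\ref{eq:four}), and the equivalences used are
intuitionistic. The forest of~$K'$ differs from that of~$K$ only in that the
tree with root~$I$ is replaced by a tree with root $I\cup\{z\}$. The witnesses
against that root are as follows. Each witness~$Y$ against~$I$ with $k$
children gives $Y$, with $k$ children, and $Y\cup\{z\}$, with $2k+1$ children.
The remaining witness is $I$, which has children because $I$ is not stable.

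The two trees are thus similar, so that $K$ is connected with~$K'$, and hence
with $K\land\neg M$. Repeating this, we reach a formula whose forest consists
only of the stable models of~$K$. Two such formulas with the same stable models
are equivalent in~$G_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:logics}]
Lemma~\ref{lem:g4} gives the if part for both logics. For the converse, note
that the formulas in each pair from Lemma~\ref{lem:frames} have the same stable
models. So $\Lambda$ cannot be valid in any of the three frames. A logic that is
not valid in the linear frame with four worlds is determined by its finite
rooted frames, and they have depth at most~3 \citep{cha97}. Validity is preserved
by generated subframes and p-morphic images. If such a frame has two maximal
worlds, take a world that is maximal among those that see two maximal worlds;
the subframe generated by it maps onto the fork. If the frame has one maximal
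world and is not linear then it maps onto the diamond. So all these frames are
linear, and $\Lambda$ is the logic of here-and-there or~$G_4$.

The last assertion follows from Lemma~\ref{lem:frames}, because the basic
system, the De Morgan law and the distributivity laws are sound for the
diamond.
\end{proof}

\section{Conclusion}

Strong equivalence, definitions and nonrecursive completion account for every
case of interchangeability between infinitary formulas, and the size of the
formulas required is governed by the cost of converting witnesses. Two questions
are left open. Our correspondences between stable models are one-to-one; we do
not know a comparably simple set of steps for the case when only their visible
parts are compared in every context. We also do not know whether two
interchangeable normal programs are always connected by a chain of formulas
that are themselves strongly equivalent to normal programs.

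\end{document}
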